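# W-Mappings with Weights Tending to One: Sharp Recurrence Conditions for Convergence to the Nearest Common Fixed Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a uniformly averaged family of mappings with a common fixed point in a Hilbert space, such as suitably relaxed strict pseudocontractions. List the family so that, for large $n$, each member occurs between positions $n$ and $n+g(n)$, where $g$ is nondecreasing and unbounded. We ask whether the W-mapping of this list with constant weight $t$ converges pointwise in norm, as $t\to1$, to the projection onto the common fixed point set. This holds for all countable families and all such lists exactly when $g(n)=o(\sqrt n)$. For finite families the exact condition is $g(n)=O(\sqrt n)$, and for finite families in finite dimensions it is $g(n)=o(n)$. The construction for finite families also gives ten firmly nonexpansive mappings with a common fixed point and an unrestricted product that does not converge weakly.

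## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F(S)$ is the fixed point set of a mapping $S$. Following [6], we call $S:C\to C$ a $\kappa$-strict pseudocontraction, $0\le\kappa<1$, when
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2,\qquad x,y\in C. \tag{1.1}$$

Let $\{S_j\}_{j\in J}$ be a finite or countable family of $\kappa_j$-strict pseudocontractions, and put $T_j=\theta_jI+(1-\theta_j)S_j$ with $\kappa_j<\theta_j<1$. Then $F(T_j)=F(S_j)$ and
$$\|T_jx-T_jy\|^2\le\|x-y\|^2-\sigma\|(I-T_j)x-(I-T_j)y\|^2 \tag{1.2}$$
with $\sigma=\inf_j(\theta_j-\kappa_j)/(1-\theta_j)$. A family $\{T_j\}$ is *uniformly averaged* if (1.2) holds with one $\sigma>0$. The choice $\theta_j=(1+\kappa_j)/2$ gives $\sigma=1$, that is, firmly nonexpansive mappings. We always assume that $F=\bigcap_jF(T_j)$ is nonempty.

An *order* is a surjection $r:\mathbb N\to J$. For weights $0<t_i\le b<1$, Shimoji and Takahashi [14] studied the mappings
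$$U_{n,n+1}=I,\qquad U_{n,i}=t_iT_{r(i)}U_{n,i+1}+(1-t_i)I,\quad 1\le i\le n. \tag{1.3}$$
The W-mapping $W=\lim_nU_{n,1}$ exists and satisfies $F(W)=F$. S. Wang [17] applied it to strict pseudocontractions. In 2012, A. Wang [16] combined it with the resolvent $Q_\lambda$ of an equilibrium problem and an inverse strongly monotone mapping $B$:
$$\begin{aligned}K_n&=\alpha_nx_n+(1-\alpha_n)U_{n,1}P_C(I-\mu_nB)Q_{\lambda_n}x_n,\\ x_{n+1}&=\varepsilon_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\varepsilon_nA)K_n.\end{aligned}\tag{1.4}$$
More general weights are considered in the recent preprint [18].

In these schemes the W-mapping only encodes the set $F$, and the outer steps $\varepsilon_n\to0$ select a point of it. Now let $W_t$ be the W-mapping with all weights equal to $t$. For a single mapping $T$ we have $W_tx=(1-t)x+tTW_tx$, so $W_tx\to P_Fx$ as $t\to1$ by Browder's theorem [5]. This suggests the following question.

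*When the bound $b<1$ is pushed to one, does the W-mapping of a family perform the selection by itself, in the sense that $W_tx\to P_Fx$?*

Most of the weight in $W_t$ lies on positions of order $1/(1-t)$, so the mappings should be listed repeatedly. Let $g:\mathbb N\to\mathbb N$ be nondecreasing and unbounded. We call $r$ *$g$-recurrent* if, for each $j\in J$ and all $n\ge n_j$,
$$j\in\{r(n),r(n+1),\dots,r(n+g(n))\}. \tag{1.5}$$

Related questions have been studied for explicit iterations. Bauschke [2] proved convergence of Halpern's iteration in cyclic order, and Hirstoaga [10] developed selection methods for countable families. For products without an anchor, Tseng [15] allowed growing gaps between occurrences. Amemiya and Ando [1] showed that products of finitely many orthogonal projections converge weakly in any order. Nonlinear versions under additional hypotheses appear in [4, 7, 9], and norm convergence can fail [11–13]. We know of no earlier determination of how fast the gaps may grow in the limit $W_t\to P_F$.

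We determine this growth in three settings. In each row of the table, the condition is necessary and sufficient for $W_tx\to P_Fx$ to hold for all uniformly averaged families in the class with $F\neq\emptyset$, all $g$-recurrent orders and all $x\in C$.

| Class of families | Condition |
|---|---|
| countable, in Hilbert spaces | $g(n)=o(\sqrt n)$ |
| finite, in Hilbert spaces | $g(n)=O(\sqrt n)$ |
| finite, in finite-dimensional spaces | $g(n)=o(n)$ |

The middle row is the main result. Its necessity rests on a polygon that turns through a right angle while satisfying three sets of dual cone constraints (Lemma 2.7).

Several ideas come from earlier work. The Cauchy–Schwarz estimate over a window is as in [15]. Comparing successive weak cluster points is an idea we know from Borodin and Kopecká [4]. A slow drift produced by a fast zigzag appears in Hundal [11], and gluing almost isometric quarter turns is the method of [12, 13].

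## 2. Preliminaries

The symbol $\rightharpoonup$ denotes weak convergence. We use three known facts.

**Lemma 2.1** (see [14]). *For $x\in C$ and $t_i\equiv t\in(0,1)$, the limits $u_i=\lim_nU_{n,i}x$ exist. They satisfy $\|u_i-p\|\le\|x-p\|$ for $p\in F$, and*
$$u_1=W_tx,\qquad u_i=(1-t)x+tT_{r(i)}u_{i+1}. \tag{2.1}$$
*The mapping $W_t$ is nonexpansive.*

**Lemma 2.2** (see [3]). *If $T:C\to C$ is nonexpansive, $z_k\rightharpoonup z$ and $z_k-Tz_k\to0$, then $Tz=z$.*

**Lemma 2.3** (see [3]). *Every monotone subset of $H\times H$ lies in the graph of a maximal monotone operator $\mathcal M$. The resolvent $(I+\mathcal M)^{-1}$ is firmly nonexpansive and defined on all of $H$.*

The next lemma is the key to convergence for finite families.

**Lemma 2.4.** *Let $\{T_j\}_{j\in J}$ be finite and uniformly averaged, with $0\in F$. Let $z_0^k,\dots,z^k_{L_k}\in C$ be uniformly bounded, where $L_k\to\infty$. Suppose that for some indices $j(k,i)\in J$,*
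$$\sum_{i<L_k}\|z^k_{i+1}-T_{j(k,i)}z^k_i\|\to0,\qquad \|z_0^k\|-\|z^k_{L_k}\|\to0,\qquad z_0^k\rightharpoonup y,\qquad z^k_{L_k}\rightharpoonup y'.$$
*Call the data complete if, for each $k$, every element of $J$ occurs among the $j(k,i)$.*

(a) *If $\sup_k\sum_i\|z^k_{i+1}-z^k_i\|<\infty$, then $\|y\|\le\|y'\|$. If moreover $\|y\|=\|y'\|$ and the data are complete, then $y=y'\in F$.*

(b) *If $\dim H<\infty$ and the data are complete, then $y\in F$.*

*Proof.* If $p$ is fixed by all mappings used between positions $i\le i'$, then
$$\|z^k_{i'}-p\|\le\|z^k_i-p\|+o(1), \tag{2.2}$$
uniformly in $i,i'$. Taking $p=0$ and then using (1.2), we obtain
$$\max_i\big|\|z_i^k\|-\|z_0^k\|\big|\to0,\qquad \max_i\|z_i^k-T_{j(k,i)}z_i^k\|\to0. \tag{2.3}$$

(a) Choose nodes $0=\tau_0^k<\dots<\tau^k_{L_k}=1$ with spacings proportional to $\|z^k_{i+1}-z^k_i\|+1/L_k$. Their mesh tends to zero by (2.3). The piecewise linear curves $z^k(\cdot)$ with $z^k(\tau_i^k)=z_i^k$ have a common Lipschitz constant. Along a subsequence, $z^k(\tau)\rightharpoonup y(\tau)$ for every $\tau$, where $y(\cdot)$ is a Lipschitz curve from $y$ to $y'$.

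By (2.3) and Lemma 2.2, if $T_j$ is used at nodes converging to $\tau$ along a subsequence of $k$, then $y(\tau)\in F(T_j)$. Since $J$ is finite, each $\tau$ therefore has a neighborhood in which, for large $k$, only mappings fixing $y(\tau)$ are used.

Take $\tau'>\tau$ in this neighborhood. Apply (2.2) with $p=y(\tau)$, expand the squares and use (2.3). This gives $\langle y(\tau')-y(\tau),y(\tau)\rangle\ge0$, and hence
$$\|y(\tau')\|^2\ge\|y(\tau)\|^2+\|y(\tau')-y(\tau)\|^2. \tag{2.4}$$
The continuous function $\|y(\cdot)\|$ is thus nondecreasing. If it is constant, (2.4) and continuity make $y(\cdot)$ constant. For complete data, the nodes at which $T_j$ is used have a cluster point, so this constant value lies in every $F(T_j)$.

(b) Suppose $y\notin F$. Let $i_k$ be the first position at which a mapping not fixing $y$ is used. Then $z^k_{i_k}\to y$ by (2.2). One mapping occurs at $i_k$ for infinitely many $k$, and it fixes $y$ by (2.3). This is a contradiction. □

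The remaining lemmas serve the counterexamples.

**Lemma 2.5.** *Let $C=H$, $0\in F$ and $\|x\|=1$. Suppose that $\|Y_i\|\le1$, $\delta_i\ge0$ and*
$$\langle T_{r(i)}u,Y_i\rangle\ge\langle u,Y_{i+1}\rangle-\delta_i\qquad(\|u\|\le1,\ 1\le i\le n).$$
*Then*
$$\langle W_tx,Y_1\rangle\ge\sum_{i=1}^nt^{i-1}\big((1-t)\langle x,Y_i\rangle-\delta_i\big)-t^n. \tag{2.5}$$

*Proof.* By Lemma 2.1, $\|u_i\|\le1$ and
$$\langle u_i,Y_i\rangle\ge(1-t)\langle x,Y_i\rangle-\delta_i+t\langle u_{i+1},Y_{i+1}\rangle.$$
Iterating gives (2.5). □

An *arc* is a $C^2$ map from a compact interval into the unit sphere of $H$. Each arc $X$ will carry a *color* $j\in J$ and a *step* $h_X>0$.

**Lemma 2.6.** *Suppose that any two arcs $X,X'$ of the same color in a given collection, possibly equal, satisfy one of the following conditions:*

(α) *$h_X=h_{X'}$, and $\langle X(\tau),X'(\tau')\rangle$ depends only on $\tau-\tau'$;*

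(β) *$\langle X(\tau),X'(\tau')\rangle$ is nondecreasing in each variable.*

*Then there are firmly nonexpansive $T_j:H\to H$ with $T_j0=0$ such that, for every arc $X$ of color $j$ and step $h$,*
$$\langle T_ju,X(\tau+h)\rangle\ge\langle u,X(\tau)\rangle-h^2\max\|\ddot X\|\qquad(\|u\|\le1) \tag{2.6}$$
*whenever $\tau$ and $\tau+h$ lie in its domain. Moreover, $\langle p,X(\cdot)\rangle$ is nondecreasing for every $p\in F$.*

*Proof.* Let $G_j$ consist of $(0,0)$ and all pairs $(\rho X(\tau),-\rho h_X\dot X(\tau))$, where $\rho\ge0$ and $X$ has color $j$. Since $\langle X,\dot X\rangle=0$, the monotonicity product of two such pairs equals
$$\rho\rho'\big(h_X\langle\dot X(\tau),X'(\tau')\rangle+h_{X'}\langle X(\tau),\dot X'(\tau')\rangle\big).$$
This is nonnegative under either condition. Let $T_j$ be the resolvent of any maximal monotone extension of $G_j$.

For $z=T_ju$ we have $\langle z-\rho X,\,u-z+\rho h\dot X\rangle\ge0$. Dividing by $\rho$ and letting $\rho\to\infty$ gives
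$$\langle T_ju,X(\tau)+h\dot X(\tau)\rangle\ge\langle u,X(\tau)\rangle.$$
Taylor's formula and $\|T_ju\|\le\|u\|$ yield (2.6). Taking $u=p\in F$ yields $\langle p,\dot X\rangle\ge0$. □

**Lemma 2.7.** *Let $\lambda_0>1$. There are a separable Hilbert space $\mathbb Ra\oplus\mathbb Rb\oplus E$ with $a,b$ unit vectors, an integer $N\ge4$, and points $y_0,\dots,y_{N+1}$ with $\Delta_k=y_{k+1}-y_k\ne0$, such that:*

(i) *$y_0=a$, $y_{N+1}=\lambda b$ with $1\le\lambda\le\lambda_0$, $y_1\perp b$, $y_N\perp a$, and $\langle y_k,a\rangle\ge0$ for all $k$;*

(ii) *$\langle\Delta_0,y_0\rangle=\langle\Delta_N,y_N\rangle=0$;*

(iii) *$\langle\Delta_k,y_l\rangle\ge0$ whenever $1\le k<N$, $1\le l\le N$ and $l-k\equiv0$ or $1\pmod 3$.*

*Proof.* Let $E=L^2((0,\infty);\mathbb C)$, regarded as a real Hilbert space. Put $\omega=e^{2\pi\mathrm i/3}$ and
$$v_k(s)=\omega^kk^{-1/2}e^{-s/2}e^{-\mathrm is\log k}.$$
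Then
$$\langle v_k,v_l\rangle=\frac1{\sqrt{kl}}\operatorname{Re}\frac{\omega^{k-l}}{1+\mathrm i\log(k/l)}.$$
Write $z=\log(k/l)$, $z'=\log((k+1)/l)$ and $\phi_{kl}=\langle v_{k+1}-v_k,v_l\rangle$. We compute
$$\phi_{kl}=\begin{cases}\dfrac{\sqrt3z'-1}{2\sqrt{(k+1)l}\,(1+z'^2)}-\dfrac1{\sqrt{kl}\,(1+z^2)},& l\equiv k,\\[3mm] \dfrac1{\sqrt{(k+1)l}\,(1+z'^2)}+\dfrac{\sqrt3z+1}{2\sqrt{kl}\,(1+z^2)},& l\equiv k+1.\end{cases}$$
Since $k\ge e^z$, in both cases $z\sqrt{kl}\,\phi_{kl}\to\sqrt3/2$ uniformly as $z\to\infty$. Also $\sqrt{kl}=ke^{-z/2}$ and $|\phi_{kl}|\le2/\sqrt{kl}$. Hence there is an absolute constant $z_0\ge1$ such that, with $c_0=4e^{z_0/2}$,
$$\phi_{kl}\ge\frac{2(z+1)}k\quad(z\ge z_0),\qquad \phi_{kl}\ge-\frac{c_0}{2k}\quad(z<z_0). \tag{2.7}$$

Set $\Lambda=2(c_0+z_0+1)$, $\delta=\pi/(2\log N)$ and $\eta=\Lambda\delta^2$. Take $N$ so large that
$$N^{2\eta}=e^{\pi\Lambda\delta}\le2,\qquad \delta(z_0+1)\le\pi/3,\qquad \sqrt3/(2\delta)\ge c_0.$$
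Define
$$s_k=k^\eta\big(\cos(\delta\log k)\,a+\sin(\delta\log k)\,b\big),\qquad y_k=s_k+\delta v_k\qquad(1\le k\le N).$$
Let $y_0=a$ and $y_{N+1}=\lambda b$, where $\lambda=\|y_N\|^2N^{-\eta}$. Since $s_1=a$ and $s_N=N^\eta b$, property (ii) holds. Since $\lambda=N^\eta+\delta^2N^{-1-\eta}\to1$, property (i) holds for large $N$.

To prove (iii), write
$$\langle s_{k+1}-s_k,s_l\rangle=\delta^2\int_k^{k+1}(\nu l)^\eta\,\psi\Big(\log\frac\nu l\Big)\frac{d\nu}\nu,\qquad \psi(\zeta)=\Lambda\cos\delta\zeta-\frac{\sin\delta\zeta}\delta.$$
In the integral, $1\le(\nu l)^\eta\le2$, and $\zeta=\log(\nu/l)$ satisfies $|\delta\zeta|\le\pi/2$ and $z\le\zeta\le z+1$.

If $z\ge z_0$, then $\psi(\zeta)\ge-(z+1)$, so the expression is at least $-2\delta^2(z+1)/k$.

If $z<z_0$, then $\psi(\zeta)\ge c_0$. Indeed, for $|\delta\zeta|\le\pi/3$ we have $\psi(\zeta)\ge\Lambda/2-(z_0+1)=c_0$. Otherwise $\delta\zeta<-\pi/3$, and $\psi(\zeta)\ge\sqrt3/(2\delta)$. The expression is therefore at least $\delta^2c_0/(2k)$.

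In either case, adding $\delta^2\phi_{kl}$ and using (2.7) gives $\langle\Delta_k,y_l\rangle\ge0$. □

## 3. Main Results

We prove sufficiency first.

**Theorem 3.1.** *Let $\{T_j\}_{j\in J}$ be a uniformly averaged family of self-mappings of $C$ with $F\ne\emptyset$, and let $r$ be $g$-recurrent. Assume one of the following:*

(i) *$g(n)=o(\sqrt n)$;*

(ii) *$J$ is finite and $g(n)=O(\sqrt n)$;*

(iii) *$J$ is finite, $\dim H<\infty$ and $g(n)=o(n)$.*

*Then $\|W_tx-P_Fx\|\to0$ as $t\to1$, for every $x\in C$.*

*Proof.* After a translation we may assume that $P_Fx=0$. Put $R=\|x\|$ and $\varepsilon=1-t\le1/2$.

*Step 1. Basic estimates.* Let $u_i$ be as in (2.1), and put $d_i=\|u_{i+1}-T_{r(i)}u_{i+1}\|$. By (1.2),
$$\|u_i\|^2\le t^2\|T_{r(i)}u_{i+1}\|^2+2\varepsilon\langle x,u_i\rangle\le t\|u_{i+1}\|^2-\sigma td_i^2+2\varepsilon\langle x,u_i\rangle.$$
Let $\mathbf i$ be a random index with $\mathbb P(\mathbf i=i)=\varepsilon t^{i-1}$. Multiplying by $t^{i-1}$ and summing gives
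$$\|W_tx\|^2+\frac{\sigma t}\varepsilon\,\mathbb E\,d_{\mathbf i}^2\le2\,\mathbb E\langle x,u_{\mathbf i}\rangle. \tag{3.1}$$
In particular, $\mathbb E\,d_{\mathbf i}^2\le4R^2\varepsilon/\sigma$. We also have
$$\|u_i-T_{r(i)}u_{i+1}\|\le2R\varepsilon,\qquad \|u_i-u_{i+1}\|\le d_i+2R\varepsilon.$$

For $L\in\mathbb N$, define $\ell=\sum_{h=0}^{L-1}(d_{\mathbf i+h}+2R\varepsilon)$. Since $\mathbb E\,d_{\mathbf i+h}\le t^{-h}\mathbb E\,d_{\mathbf i}$, the Cauchy–Schwarz inequality gives
$$\mathbb E\,\ell\le c_1Lt^{-L}\sqrt\varepsilon, \tag{3.2}$$
where $c_1$ depends only on $R$ and $\sigma$.

Conditioned on $\mathbf i>L$, the index $\mathbf i$ has the law of $\mathbf i+L$. Thus, for every bounded $\varphi$,
$$|\mathbb E\varphi(\mathbf i+L)-\mathbb E\varphi(\mathbf i)|\le2L\varepsilon\sup|\varphi|. \tag{3.3}$$
Since $\|u_{\mathbf i}\|\le\|u_{\mathbf i+L}\|+RL\varepsilon$, it follows that
$$\mathbb E\big|\|u_{\mathbf i+L}\|-\|u_{\mathbf i}\|\big|\to0\quad\text{whenever }L\varepsilon\to0. \tag{3.4}$$
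Finally, $\varepsilon\mathbf i$ converges in law to the exponential distribution with mean one.

*Step 2. Reduction to a limit law.* Fix any sequence of values $t\to1$. All the corresponding $u_i$ lie in the ball $\mathcal B$ of radius $R$ of a separable closed subspace. In the weak topology, $\mathcal B$ is compact and metrizable. Passing to a subsequence, we may assume that the laws of $u_{\mathbf i}$ converge to a probability measure $\mu$ on $\mathcal B$.

It suffices to prove $\mu(F)=1$. Indeed, $\langle x,p\rangle\le0$ for $p\in F$, so (3.1) then gives $W_tx\to0$ along the subsequence.

We will use the following consequence of the portmanteau theorem. If random elements of a compact metric space converge in law, then every point in the support of the limit law is a limit, along a subsequence, of values that they take.

*Step 3. Case (i).* Fix $j\in J$ and $c>0$, and let $L=\lceil c/\sqrt\varepsilon\rceil$. With probability tending to one, $r(\mathbf i+h)=j$ for some $h<L$. On this event,
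$$\|u_{\mathbf i}-T_ju_{\mathbf i}\|\le2\|u_{\mathbf i}-u_{\mathbf i+h+1}\|+d_{\mathbf i+h}\le3\ell.$$
By (3.2), $\limsup\mathbb E\|u_{\mathbf i}-T_ju_{\mathbf i}\|\le3c_1c$. As $c$ is arbitrary, this expectation tends to zero.

Apply the observation in Step 2 to the pair $(u_{\mathbf i},\|u_{\mathbf i}-T_ju_{\mathbf i}\|)$. Lemma 2.2 gives $\mu(F(T_j))=1$. Since $J$ is countable, $\mu(F)=1$.

*Step 4. Case (ii).* Suppose $g(n)\le G\sqrt n$, and again let $L=\lceil c/\sqrt\varepsilon\rceil$. Let $\chi$ be the indicator of the event $\{r(\mathbf i),\dots,r(\mathbf i+L-1)\}=J$. Then
$$\liminf\mathbb P(\chi=1)\ge1-e^{-c^2/G^2}.$$
Consider the random element
$$\Big(u_{\mathbf i+L},\ u_{\mathbf i},\ \ell,\ \big|\|u_{\mathbf i+L}\|-\|u_{\mathbf i}\|\big|,\ \chi\Big) \tag{3.5}$$
of the compact space $\mathcal B\times\mathcal B\times[0,\infty]\times[0,R]\times\{0,1\}$. Take a limit law $\nu$ along a further subsequence, and call its first two coordinates $y$ and $y'$.

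By (3.2), the third coordinate is finite almost surely. By (3.4), the fourth vanishes almost surely. Every support point with these two properties is a limit of windows $u_{i+L},u_{i+L-1},\dots,u_i$ satisfying the hypotheses of Lemma 2.4(a), because the total error in such a window is at most $2RL\varepsilon\to0$. Therefore $\|y\|\le\|y'\|$ almost surely.

By (3.3), both $y$ and $y'$ have law $\mu$. The norm is weakly lower semicontinuous, hence Borel, so $\|y\|=\|y'\|$ almost surely. The equality case of Lemma 2.4(a) now gives $y\in F$ almost surely on $\{\chi=1\}$. Consequently $\mu(F)\ge1-e^{-c^2/G^2}$, and we let $c\to\infty$.

*Step 5. Case (iii).* Here $\varepsilon g(\mathbf i)\to0$ in probability. We can thus choose $L=L(t)\to\infty$ with $L\varepsilon\to0$ and $\mathbb P(\chi=1)\to1$. Take a limit law of (3.5). By (3.4) and Lemma 2.4(b), $y\in F$ almost surely. By (3.3), $y$ has law $\mu$. □

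None of the three conditions can be weakened.

**Theorem 3.2.** *Let $g:\mathbb N\to\mathbb N$ be nondecreasing and unbounded. In each case below there are a separable Hilbert space $H$, firmly nonexpansive $T_j:H\to H$ with $F\ne\emptyset$, a $g$-recurrent order and a point $x$ such that $W_tx\not\to P_Fx$.*

(i) *If $\limsup g(n)/\sqrt n>0$, the family can be taken countable and linear.*

(ii) *If $\limsup g(n)/\sqrt n=\infty$, the family can be taken to have ten members, and even weak convergence to $P_Fx$ fails.*

(iii) *If $\limsup g(n)/n>0$, the family can be taken to consist of two projections onto half-planes in $\mathbb R^2$.*

*Proof.* Steps 1–5 prove (ii). Steps 6 and 7 prove (i) and (iii).

*Step 1. An infinite polygon with eight colors.* Let $a_1,a_2,\dots$ be the standard basis of $\ell^2$, and let $H_0=\ell^2\oplus\bigoplus_mE_m$, where the $E_m$ are copies of $E$. Place a polygon from Lemma 2.7 in each space $\mathbb Ra_m\oplus\mathbb Ra_{m+1}\oplus E_m$, with factors $\lambda_m$ satisfying $\prod_m\lambda_m\le3/2$. Rescale these blocks so that they join into one polygon $y_0=a_1/2,\ y_1,\ y_2,\dots$.

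In every block, give color 7 to the first edge and color 8 to the last. Color the other edges cyclically, by $1,2,3$ in odd blocks and by $4,5,6$ in even blocks. Edges of the same color in different blocks lie in orthogonal subspaces. Lemma 2.7 therefore gives
$$\langle y_n-y_{n-1},y\rangle\ge0\quad\text{for every $y$ on an edge with the color of }[y_{n-1},y_n]. \tag{3.6}$$
In particular, $\|y_n\|$ is nondecreasing, so $\|y_n\|\le3/4$. Also $\langle y_n,a_1\rangle\ge0$. Put $\rho_n=(1-\|y_n\|^2)^{1/2}$.

*Step 2. Closed loops on the sphere.* Let
$$H=H_0\oplus\mathbb Rw\oplus\bigoplus_{k\ge1}L^2(\mathbb R),\qquad\|w\|=1,\qquad x=a_1.$$
Fix a smooth function of $L^2$-norm one supported in $(0,1)$. Let $e^k_s$ be its translate by $s$ in the $k$th copy of $L^2(\mathbb R)$. The vectors $e_s^k$ with integer $s$ are orthonormal.

A *quarter circle* between orthonormal vectors $P,P'$ is the arc $\cos\phi\,P+\sin\phi\,P'$, with $\phi$ increasing linearly from $0$ to $\pi/2$.

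Fix $k$ and write $e_s=e_s^k$. Let $y_K$ be the last vertex of block $k+1$, so that $y_K\in\mathbb Ra_{k+2}$. Loop $k$ consists of the following arcs, in this order.

(a) The quarter circle from $e_0$ to $y_0+\rho_0e_1$, with color 10.

(b) For each $n=1,\dots,K$, two arcs. Let $d$ be the unit vector along $y_n-y_{n-1}$, and put $y^\perp=y_n-\langle y_n,d\rangle d$. The first arc is
$$y^\perp+(1-\|y^\perp\|^2)^{1/2}(\sin\phi\,d+\cos\phi\,e_n),$$
where $\phi\in[0,\pi/2)$ increases linearly so that the arc runs from $y_{n-1}+\rho_{n-1}e_n$ to $y_n+\rho_ne_n$. It has the color of $[y_{n-1},y_n]$. The second arc is $y_n+\rho_ne_{n+\tau}$, $0\le\tau\le1$, with color 9.

(c) The quarter circle from $y_K+\rho_Ke_{K+1}$ to $e_{-2}$, with color 10.

(d) The arcs $e_{-2+\tau}$ and $e_{-1+\tau}$, $0\le\tau\le1$, with color 9.

Arc (a) has duration $2K+3$, and every other arc has duration one. Thus the loop has duration $\ell_k=4K+6$, half of which is spent on (a). All ten colors occur in it.

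Add an *exit arc* of color 10 and duration one, namely the quarter circle from $e^k_{-1}$ to $w$. Loop $k$ and its exit receive the step $h_k=1/M_k$, where the integer $M_k$ is chosen in Step 4. Let $D_k\ge1$ bound $\|\ddot X\|$ on these arcs; it does not depend on $M_k$. Finally, add the constant arc $w$ in every color.

*Step 3. The mappings.* We check the hypothesis of Lemma 2.6. Condition (α) holds for every arc paired with itself, and for any two arcs of color 9 in the same loop. All other pairs of equal color satisfy (β), as follows.

- For colors 1–8, the components of two distinct nonconstant arcs outside $H_0$ are orthogonal. Their $H_0$-components move forward along edges of that color, so (3.6) applies.
- For arcs of color 9 in different loops, the inner product is constant.
- For two distinct arcs of type (a), the inner product is $\frac14\sin\phi\sin\phi'$. For two distinct exits it is $\sin\phi\sin\phi'$. All other pairs of distinct nonconstant arcs of color 10 are orthogonal.
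- The function $\langle w,\cdot\rangle$ increases along exits and vanishes on loops.

Let $T_1,\dots,T_{10}$ be the resulting mappings. If $p\in F$, then $\langle p,\cdot\rangle$ is nondecreasing around each closed loop, hence constant on it. Thus
$$\langle p,e_0^k\rangle=\langle p,y_0\rangle+\rho_0\langle p,e_1^k\rangle.$$
Letting $k\to\infty$ gives $p\perp x$. Since $0\in F$, we have $P_Fx=0$.

*Step 4. The order.* Let $\beta=1$; a different value will be used in Step 6. For an integer $N_k>\beta$, define
$$t_k=1-\frac\beta{N_k},\qquad M_k=\Big\lceil\sqrt{32D_kN_k/\beta}\,\Big\rceil,\qquad L_k=\ell_kM_k. \tag{3.7}$$
For fixed $k$, we have $L_k=O(\sqrt{N_k})$ as $N_k\to\infty$. Since $g(n)/\sqrt n$ is unbounded, we can choose the $N_k$ successively so that
$$3L_k\le g(N_k),\qquad t_k^{3L_k}\ge\tfrac12,\qquad N_{k+1}\ge N_k+3L_k,\qquad t_k^{N_{k+1}-1}\le\tfrac1k. \tag{3.8}$$

Define $r$ arbitrarily before $N_1$. Starting at position $N_k$, list the ten colors once. Then follow the $k$th exit backward from $w$, and go around loop $k$ backward repeatedly. Move in steps of size $h_k$, recording the color of each step, and stop at position $N_{k+1}-1$.

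A complete round has $L_k$ entries and contains every color. The initial list and the exit have at most $2L_k$ entries together. An incomplete last round is followed by the next list of ten colors. Hence, for $N_k\le n<N_{k+1}$, every color occurs in $[n,n+3L_k]$. By (3.8) and the monotonicity of $g$, the order is $g$-recurrent.

*Step 5. Failure of convergence.* Fix $k$, write $N=N_k$, $L=L_k$, $t=t_k$, and put $\varepsilon=1-t$. Let $Y_i=w$ for $i\le N+10$. Let the subsequent $Y_i$ be the successive points of the backward walk in Step 4, continued around loop $k$ forever.

By (2.6) and (3.7), Lemma 2.5 applies with $n=N_{k+1}-1$. We may take $\delta_i=0$ for $i\le N$, using the constant arcs, and $\delta_i=D_kh_k^2\le\varepsilon/32$ afterward.

All the numbers $\langle x,Y_i\rangle$ are nonnegative. On arc (a) they equal $\frac12\sin\phi\ge\phi/\pi$, sampled at the right endpoints of the steps. Their sum over one round is therefore at least $L/8$. The first round starts by position $N+2L$, so
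$$\varepsilon\sum_{i\ge1}t^{i-1}\langle x,Y_i\rangle\ge\frac{\varepsilon L}8\cdot\frac{t^{N+3L}}{1-t^L}\ge\frac{t^N}{16}.$$
The terms with $i>n$ contribute at most $t^n$ to this sum, and $\sum_it^{i-1}\delta_i\le t^N/32$. By (2.5) and (3.8),
$$\langle W_{t_k}x,w\rangle\ge\frac{t_k^{N_k}}{32}-\frac2k\longrightarrow\frac{e^{-\beta}}{32}>0. \tag{3.9}$$
As $P_Fx=0$, this proves (ii).

*Step 6. Proof of (i).* Let $x,w_1,w_2,\dots$ be an orthonormal basis, and use the colors $0,1,2,\dots$. Loop $k$ consists of the quarter circle from $w_k$ to $x$, with color $2k-1$, and the quarter circle back, with color $2k$. Each has duration one and step $1/M_k$. Add the constant arc $w_k$ in every color $j\le2k-2$.

Lemma 2.6 applies, and $P_Fx=0$ as in Step 3. Each set $G_j$ in the proof of that lemma lies in the graph of a bounded skew-symmetric operator. We take this operator as the extension, so each $T_j$ is linear.

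A round now consists of the $2M_k$ backward steps, starting from $w_k$, followed by one constant step for each color $0,\dots,2k-2$. Thus $L_k=2M_k+2k-1$. If $M_k\ge k$, the sum of $\langle x,Y_i\rangle$ over a round is at least $M_k/2\ge L_k/8$.

Define $t_k$ and $M_k$ by (3.7), with $D_k=\pi^2/4$ and with $\beta$ so large that
$$6\sqrt{8\pi^2/\beta}<\limsup g(n)/\sqrt n.$$
Then (3.8) and $M_k\ge k$ can again be arranged. Use color 0 before $N_1$. Starting at $N_k$, list $0,\dots,2k-2$ and then repeat the round up to position $N_{k+1}-1$. As in Step 4, this order is $g$-recurrent.

All colors used before the first round of loop $k$ have a constant arc at $w_k$. Step 5 therefore gives (3.9) with $w_k$ in place of $w$, and $\liminf_k\|W_{t_k}x\|>0$.

*Step 7. Proof of (iii).* In $\mathbb R^2$, let $T_1$ and $T_2$ be the projections onto $\{p:p_2\ge0\}$ and $\{p:p_1+p_2\ge0\}$. Put
$$x=(0,-1),\qquad w=(1,0),\qquad Y=(1/2,-1/2).$$
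Then $P_Fx=0$, and for all $u$,
$$\langle T_ju,w\rangle\ge\langle u,w\rangle\quad(j=1,2),\qquad \langle T_2u,w\rangle\ge\langle T_2u,Y\rangle=\langle u,Y\rangle.$$

Choose $c>0$ and rapidly increasing $N_k$ such that $L_k=\lfloor cN_k\rfloor$ satisfies $L_k+2\le g(N_k)$. Put $r(N_k)=1$, put $r(i)=2$ for $N_k<i\le N_k+L_k$, and alternate the two colors elsewhere. This order is $g$-recurrent.

Apply Lemma 2.5 with $n=N_k+L_k$, $\delta_i=0$, $Y_i=w$ for $i\le N_k+1$, and $Y_i=Y$ afterward. For $t=1-2/(cN_k)$ we obtain
$$\langle W_tx,w\rangle\ge\tfrac12t^{N_k+1}-\tfrac32t^{N_k+L_k}\longrightarrow\tfrac12e^{-2/c}(1-3e^{-2})>0.\qquad\square$$

We record two consequences. The first concerns the point sought by (1.4).

**Corollary 3.3.** *Let $S_j:C\to C$, $j\in\mathbb N$, be $\kappa_j$-strict pseudocontractions, and put $\theta_j=(1+\kappa_j)/2$. Let $B:C\to H$ be $\xi$-inverse strongly monotone, and let $0<\mu<2\xi$. Let $Q_\lambda$, $\lambda>0$, be the resolvent of a bifunction $\Phi$ satisfying (A1)–(A4) of [16]. Assume that*
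$$\Omega=EP(\Phi)\cap VI(C,B)\cap\bigcap_jF(S_j)\ne\emptyset.$$
*Form $W_t$ on $H$ from the mappings*
$$Q_\lambda,\qquad P_C(I-\mu B)P_C,\qquad(\theta_jI+(1-\theta_j)S_j)P_C\quad(j\in\mathbb N),$$
*listed in a $g$-recurrent order with $g(n)=o(\sqrt n)$. Let $A$ be bounded and self-adjoint with $A\ge\bar\gamma I$, let $f$ be an $\alpha$-contraction of $H$, and let $0<\gamma<\bar\gamma/\alpha$ and $0<\rho\le1/\|A\|$. Then*
$$q_t=W_t\big(q_t-\rho(A-\gamma f)q_t\big)$$
*has a unique solution $q_t$. As $t\to1$, it converges strongly to the unique $q\in\Omega$ with $\langle(A-\gamma f)q,p-q\rangle\ge0$ for all $p\in\Omega$.*

*Proof.* By [8], $Q_\lambda$ is firmly nonexpansive with fixed point set $EP(\Phi)$. The mapping $I-\mu B$ satisfies (1.2) with constant $2\xi/\mu-1$. A composition of mappings with constants $\sigma,\sigma'$ has constant $\sigma\sigma'/(\sigma+\sigma')$. The listed family is thus uniformly averaged, and its common fixed point set is $\Omega$.

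The mapping $V=I-\rho(A-\gamma f)$ is a contraction with coefficient $1-\rho(\bar\gamma-\gamma\alpha)$. Hence $q_t=W_tVq_t$ and $q=P_\Omega Vq$ exist and are unique, and
$$\rho(\bar\gamma-\gamma\alpha)\|q_t-q\|\le\|W_tVq-P_\Omega Vq\|.$$
The right side tends to zero by Theorem 3.1(i). □

The second consequence shows that the Amemiya–Ando theorem does not extend to nonlinear firmly nonexpansive mappings. It does not settle the corresponding question for metric projections onto convex sets.

**Corollary 3.4.** *There are ten firmly nonexpansive self-mappings of a separable Hilbert space with a common fixed point, and a sequence $z_{n+1}=T_{r(n)}z_n$ using each of them infinitely often, such that $\{z_n\}$ does not converge weakly.*

*Proof.* In Step 2 of the proof of Theorem 3.2, let arc (c) of loop $k$ end at $e^{k+1}_{-2}$ instead of $e^k_{-2}$, and omit the exits and constant arcs. The verification of (α) and (β) is unchanged. The arcs now form one infinite path starting at $e^1_{-2}$.

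Choose the integers $M_k$ so that $\sum_k\ell_kD_k/M_k\le1/200$. Traverse the path forward in the prescribed steps. Let $X_n$ be the points visited and $r(n)$ the colors used, and put $z_1=X_1$.

Then $\|z_n\|\le1$, and (2.6) gives $\langle z_n,X_n\rangle\ge1-1/200$. Hence $\|z_n-X_n\|\le1/10$. Since $\langle X_n,a_1\rangle$ takes each of the values $0$ and $1/2$ infinitely often, $\langle z_n,a_1\rangle$ has no limit. □

**Remark 3.5.** Averagedness cannot be dropped from Theorem 3.1. If $T_1$ is the rotation of $\mathbb R^2$ through a right angle and $T_2=T_1^{-1}$, the alternating order gives $W_tx=(x+tT_1x)/(1+t)$, although $F=\{0\}$. Theorem 3.2 produces one bad order for each $g$ in the stated ranges; it does not say that every order with long gaps fails. We do not claim that ten is the least possible number of mappings.
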